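# The Cost of Minimizing Parity Decision Trees and Decision Trees from a Truth Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to find a tree of minimum size or depth for a Boolean function given by its truth table of length $N$. For parity decision trees, dynamic programming takes time $N^{O(\log N)}$. We prove that time $N^{o(\log N)}$ would find cliques of size $\log M$ in $M$-vertex graphs in time $M^{o(\log M)}$, and that polynomial time would imply FPT = W[1]. Under the Satisfiability Hypothesis the problem is neither in P nor NP-hard. Moreover, unless FPT = W[1], parity trees of depth $\log n$ are not properly learnable in polynomial time with membership and equivalence queries, even when only $O(\log n)$ variables are relevant.

For ordinary decision trees, the algorithm of Guijarro, Lavín and Raghavan takes time $N^{\log_2 3+o(1)}$. We prove that any smaller exponent, for size or for depth, would decide the satisfiability of formulas with $m$ variables and depth $m^{1/5}$ in time $(2-\varepsilon)^m$. It would therefore show that NEXP has no polynomial-size formulas.

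## 1 Introduction

A learner that has found the few variables on which its target depends can afford to ask for the whole truth table. It must then turn that table into a good hypothesis. Finding the best hypothesis of a given form is the problem of *truth-table minimization*.

For DNF formulas this problem is NP-hard, by a theorem of Masek (see [3]). Guijarro, Lavín and Raghavan [6] showed that for decision trees it is in P. They concluded that functions of $O(\log n)$ relevant variables can be learned with a minimum decision tree in polynomial time. Their algorithm fills a table with one entry for each subcube, and a truth table of length $N$ has $N^{\log_2 3}$ subcubes. Aaronson [1] lists it as the fastest known way to compute decision-tree depth, and we know of no later improvement in the exponent.

Less is known about lower bounds. Loff and Milovanov [9] proved that computing the depth from a truth table is $\mathrm{NC}^1$-hard. Koch, Strassle and Tan [7] proved that learning minimum trees with queries is NP-hard, for targets with far too many relevant variables to tabulate. Neither result addresses the exponent.

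Parity decision trees, whose nodes may test the sum modulo 2 of any set of variables, are a standard extension of the model. Kushilevitz and Mansour [8] showed that parity trees of depth $\log n$ are exactly learnable with membership queries in polynomial time. Their hypothesis is a Fourier expansion rather than a tree. The dynamic program still applies, but it runs over affine subspaces and takes quasi-polynomial time. Raviv [12] studies truth-table minimization for variants of decision trees, and we claim no novelty for this upper bound.

Here we give reductions that match both dynamic programs. Our first result reduces the search for a $t$-clique among $M$ vertices to parity-tree minimization on $O(t+\log M)$ variables. So parity-tree minimization is as hard as finding cliques of logarithmic size, a basic problem of limited nondeterminism [11]. Under the Satisfiability Hypothesis it lies strictly between the two cases contrasted in [6]. It also follows that the algorithm of [8] cannot be made proper unless FPT = W[1].

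Our second result reduces the satisfiability of general formulas on $m$ variables to decision-tree minimization on $(1+o(1))m/\log_2 3$ variables. The choice of starting problem matters. Subexponential algorithms for $k$-SAT were announced in 2026 (see [10]), so a reduction from $k$-SAT would be no evidence for a particular exponent. We follow Abboud, Hansen, Vassilevska Williams and Williams [2] in starting from a much richer satisfiability problem, for which faster algorithms imply circuit lower bounds.

In both reductions the first queries of a tree select a region that encodes a candidate solution, and the later queries check it. The difficulty is that a tree may ask its queries in any order, and a total function offers no unspecified values with which to control it. We enforce the order by making every premature query split a region that an optimal tree must keep whole.

Section 2 contains the definitions, and Section 3 the two devices that control the order of queries. Section 4 treats parity decision trees, and Section 5 ordinary decision trees.

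## 2 Preliminaries

Logarithms are to base 2. We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and put $N=2^n$. A *flat* is a coset of a linear subspace, which is called its *direction*. Our intermediate functions take values in arbitrary finite sets of *labels*, and are made Boolean at the end. We consider two representations.

1. *Decision trees.* Each internal node queries a variable. The *region* of a node is the set of inputs that reach it, and is a subcube. A tree computes $f$ if $f$ is constant on the region of each leaf. Its size is its number of leaves. (Counting nodes, as in [6], gives the same minimization problem.) We write $L(f)$ and $D(f)$ for the minimum size and depth.

2. *Parity decision trees.* Each internal node queries a linear form over $\mathbb F_2$, so regions are flats. We write $L^\oplus(f)$ and $D^\oplus(f)$ for the minimum size and depth.

We always delete queries whose answer is already determined, and we identify a leaf with its region. A leaf at depth $j$ then has dimension $n-j$. So a tree has depth at most $n-\theta$ exactly when all its leaves have dimension at least $\theta$. A *tree partition* is the set of leaves of a tree.

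A *minimization problem* gives the truth table of a total Boolean function and an integer, and asks whether one of the four measures is at most that integer. All four problems are in NP.

**Theorem 1** (see [6, 1, 12]) *The measures $L$ and $D$ can be computed in time $3^n\,\mathrm{poly}(n)$. The measures $L^\oplus$ and $D^\oplus$ can be computed in time $2^{n^2/4+O(n)}$.*

We recall the argument. The optimum on a region where $f$ is not constant is found by trying each first query and combining the optima on the two halves. There are $3^n$ subcubes and $2^{n^2/4+O(n)}$ flats.

Our reductions are deterministic and unconditional. We interpret them using the following.

- The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [14, 10] says that for no $\varepsilon>0$ can 3-SAT with $m$ clauses be solved in time $2^{O(m^{1-\varepsilon})}$.
- The statement FPT = W[1] is equivalent to deciding the existence of a $t$-clique in an $M$-vertex graph in time $g(t)M^{O(1)}$ for some computable $g$ [5].
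- A theorem of Williams [15] (see also [2]) implies that if, for some $\varepsilon>0$, satisfiability of polynomial-size formulas on $m$ variables is decidable in deterministic time $O((2-\varepsilon)^m)$, then NEXP does not have polynomial-size formulas.

## 3 Controlling the Order of Queries

### 3.1 The Selector

Partition $\{0,1\}^3$ into the points $000$ and $111$ and the three edges

$$R_1=\ast01,\qquad R_2=1\ast0,\qquad R_3=01\ast .$$

This is the familiar subcube partition that comes from no tree (compare [13]). The *digit* $\delta(z)$ is $i$ if $z\in R_i$, and $\bot$ otherwise. For a sequence of triples, $\delta$ gives the sequence of digits. It is *valid* if it contains no $\bot$.

For each $o\in\{1,2,3\}$ there is a decision tree $T_o$ for $\delta$ that leaves $z_i$ unread on $R_i$ for both $i\ne o$. The tree $T_1$ reads $z_1$, then reads $z_2$ if $z_1=0$ and $z_3$ if $z_1=1$, and reads the remaining variable only if needed. The other two trees are cyclic shifts. So a tree may choose which edge to split. It cannot avoid splitting one, even with parity queries across many triples.

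**Lemma 2** *Every parity tree computing $\delta$ on $k$ triples has a leaf that is a single point with valid digits.*

**Proof:** We use induction, the case $k=0$ being trivial. Suppose the root query involves coordinate $i$ of triple $g$. Let $H$ be the flat on which triple $g$ lies in $R_i$ and the root query has answer 0. The other $k-1$ triples are affine coordinates for $H$. By induction, some leaf $P$ meets $H$ in a single point with valid digits. The digit of triple $g$ and the answer at the root are constant on $P$, so $P\subseteq H$. ■

### 3.2 The Lock

Let $G(x,a)$ be a function of $x\in\{0,1\}^n$ and $a\in\{0,1\}^\ell$, and let $\beta(x)$ be Boolean. Add variables $s_0,s_1$ and $v\in\{0,1\}^{\ell+1}$. Given $1\le\varphi\le 2^{\ell+1}$, fix a decision tree on $v$ with exactly $\varphi$ leaves, and let $\lambda(v)$ name the leaf reached by $v$. The *lock* of $G$ is

$$
f(x,s,a,v)=\begin{cases}
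(1,x,\lambda(v)) & \text{if } s_{\beta(x)}=1,\\
(2,x,a) & \text{if } s_{\beta(x)}=0 \text{ and } s_{1-\beta(x)}=1,\\
(3,G(x,a)) & \text{if } s_0=s_1=0.
\end{cases}
$$

The first entry is the *type* of the label. For a region $C$ of the $x$-space, $G|C$ is the restriction of $G$ to $C\times\{0,1\}^\ell$. Let $\mu(C)$ be the smaller of $|C\cap\beta^{-1}(0)|$ and $|C\cap\beta^{-1}(1)|$.

**Lemma 3** *With the minimum taken over tree partitions $\mathcal P$ of the $x$-space,*

$$L(f)=(\varphi+2^\ell)2^n+\min_{\mathcal P}\sum_{C\in\mathcal P}\big(\varphi\,\mu(C)+L(G|C)\big).$$

*The same holds for $L^\oplus$ and parity-tree partitions.*

**Proof:** Call a node *opening* if its query is the first on its path to involve $s$, $a$ or $v$. Every path to a leaf has an opening node. The $x$-parts $C$ of the opening nodes form a tree partition.

Below the opening node for $C$ there are $\varphi|C|$ labels of type 1 and $2^\ell|C|$ labels of type 2. There are also at least $L(G|C)$ leaves of type 3, as one sees by setting $s$ and $v$ to zero. If the opening query splits the set of inputs with a given label, that label needs an extra leaf.

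- A query involving $v$ splits all $2^\ell|C|$ sets of type 2.
- A query involving $a$ splits all $\varphi|C|$ sets of type 1.
- A query involving $s_j$ splits $\varphi$ sets of type 1 for each $x\in C$ with $\beta(x)=1-j$.

Since $\mu(C)\le|C|/2$ and $\varphi\le2^{\ell+1}$, each case costs at least $\varphi\mu(C)$ extra leaves.

For the upper bound, let $j$ be a majority value of $\beta$ on $C$. Read $s_j$, and read $s_{1-j}$ if $s_j=0$. If both are zero, use an optimal tree for $G|C$. Otherwise read $x$, read $s_{1-j}$ if the type is still unknown, and determine $\lambda(v)$ or $a$ as required. Outside type 3, this uses $\varphi+2^\ell$ leaves for each $x$ with $\beta(x)=j$, and $2\varphi+2^\ell$ for each other $x$. ■

The *depth lock* is the same function with $\lambda(v)=v$ and with the bit $v_1$ appended to every label of type 3.

**Lemma 4** *The depth lock has a parity tree whose leaves all have dimension at least $\ell+1$ if and only if the $x$-space has a parity-tree partition in which every part $C$ satisfies both of the following:*

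*(a) $\beta$ is constant on $C$;*

*(b) $G|C$ has a parity tree whose leaves all have dimension at least 1.*

**Proof:** Each label of type 1 or 2 occupies a flat of dimension exactly $\ell+1$, so no opening query may split one. By the three cases above, the opening query for $C$ involves neither $a$ nor $v$. It therefore involves some $s_j$, and then $\beta=j$ throughout $C$.

A leaf of type 3 fixes $s$ and $v_1$. Setting $v=0$ either removes it or lowers its dimension by at most $\ell$. So setting $s$ and $v$ to zero gives the tree required in (b).

Conversely, use the tree from the upper bound of Lemma 3. When $s_0=s_1=0$, read $v_1$ and run the tree given by (b). ■

## 4 Minimizing Parity Decision Trees

### 4.1 Isotropic Subspaces

On $V=\mathbb F_2^k\times\mathbb F_2^k$ consider the quadratic form $q(u,y)=\langle u,y\rangle$. Its polar form

$$B\big((u,y),(u',y')\big)=\langle u,y'\rangle+\langle u',y\rangle$$

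is nondegenerate. A subspace is *isotropic* if $B$ vanishes on it. We use three standard facts.

- An isotropic subspace has dimension at most $k$.
- The form $q$ is affine on a flat exactly when the direction of the flat is isotropic.
- If $X$ is a symmetric matrix, then $W_X=\{(u,Xu):u\in\mathbb F_2^k\}$ is isotropic.

We first use these facts to remove labels.

**Lemma 5** *From any function $f$ on $\mathbb F_2^r$ one can construct, in time $2^{O(r)}$, a Boolean function $F$ on $5r+1$ variables such that*

$$L^\oplus(F)=2^{r+1}L^\oplus(f),\qquad D^\oplus(F)=D^\oplus(f)+r+1.$$

**Proof:** Identify the labels with elements of the field $\mathbb K$ of order $2^r$, and identify $\mathbb K$ with $\mathbb F_2^r$. Add variables $\xi_0\in\mathbb F_2$ and $\xi_1,\dots,\xi_4\in\mathbb K$. Put

$$\pi_c(\xi)=(\xi_1+c\xi_2,\ \xi_3+c\xi_4),\qquad F(p,\xi)=\xi_0+q\big(\pi_{f(p)}(\xi)\big).$$

To compute $F$, find $c=f(p)$ and read the $r$ bits of $\xi_1+c\xi_2$. Now $F$ is affine, and one more query suffices. This gives both upper bounds.

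Take any parity tree for $F$. Call a node *fresh* if the $\xi$-part of its query is linearly independent of the $\xi$-parts of the queries above it. Project all regions to the $p$-space. Both children of a fresh node have the same projection as their parent. At any other node, the query agrees on the region with an affine function of $p$, which splits the projection.

Consider a leaf with projection $P$ and with $j$ fresh nodes above it. Its fibers over the points of $P$ are cosets of one subspace $Y$, of dimension $4r+1-j$. Since $F$ is constant on each fiber, dropping $\xi_0$ is injective on $Y$, and $\pi_c(Y)$ is isotropic for every $c\in f(P)$. The kernel of $\pi_c$ in $\mathbb K^4$ has dimension $2r$. Hence $\dim Y\le3r$, and $j\ge r+1$.

Call the leaf *mixed* if $f$ takes two values $c\ne c'$ on $P$. The map $(\pi_c,\pi_{c'})$ is injective on $\mathbb K^4$. So a mixed leaf has $\dim Y\le2r$ and $j\ge2r+1$.

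Replace each fresh node by a random one of its two subtrees. This gives a parity tree on $p$, in which a leaf survives with probability $2^{-j}$. Complete each surviving mixed leaf by reading $p$, using at most $r$ queries and $2^r$ leaves. The resulting tree computes $f$. Its expected size is at most $2^{-(r+1)}$ times the original size, and its depth is smaller by at least $r+1$. ■

Next we encode cliques as isotropic subspaces. Encoding vertices by vectors with distinct pairwise sums is a known device for clique problems; see, for example, [4].

Let $\Gamma$ be a graph with $M$ vertices and at least one edge. Identify its vertices with elements of the field of order $2^\gamma$, where $\gamma=\lceil\log M\rceil$, and put $\sigma(p)=(p,p^3)\in\mathbb F_2^{2\gamma}$. For $p\ne p'$, the sum $\sigma(p)+\sigma(p')$ is nonzero. It determines $p+p'$ and $pp'$, because

$$p^3+p'^3=(p+p')\big((p+p')^2+pp'\big),$$

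and therefore it determines $\{p,p'\}$.

Let $k=t+2\gamma$. Write $e_1,\dots,e_k$ for the unit vectors, and $y^*$ for the last $2\gamma$ coordinates of $y\in\mathbb F_2^k$. For $u\ne0$, let $A_u$ consist of the pairs $(u,y)$ that satisfy the following conditions:

- if $u=e_i$ with $i\le t$, then $y^*=\sigma(p)$ for some vertex $p$;
- if $u=e_i+e_j$ with $i<j\le t$, then $y^*=\sigma(p)+\sigma(p')$ for some edge $pp'$.

For other $u$ there is no condition on $y$. Put $A=\bigcup_{u\neq0}A_u$. An isotropic subspace is *good* if it meets every $A_u$.

**Lemma 6** *Every isotropic subspace $W$ has $|A\cap W|\le2^k-1$, with equality exactly when $W$ is good. A good subspace exists if and only if $\Gamma$ has a $t$-clique. In that case $W_X$ is good for some symmetric $X$.*

**Proof:** The bound holds because $|W|\le2^k$ and $0\notin A$. A good $W$ attains it, since the sets $A_u$ are disjoint. If $W$ attains it, then $\dim W=k$ and every nonzero vector of $W$ has $u\ne0$. So $W$ is the graph of a linear map $X$, and $(u,Xu)\in A_u$ for every $u\neq0$. Thus $W$ is good.

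For such a $W$, write $(Xe_i)^*=\sigma(p_i)$ for $i\le t$. By linearity, each $\sigma(p_i)+\sigma(p_j)$ with $i<j$ is the sum associated with an edge. Hence $p_ip_j$ is that edge, and $p_1,\dots,p_t$ form a clique.

Conversely, given a clique, let $S$ be the matrix with columns $\sigma(p_1),\dots,\sigma(p_t)$, and take $X=\begin{pmatrix}0&S^{\mathsf T}\\ S&0\end{pmatrix}$. ■

### 4.2 The Negative Results

**Theorem 7** *Given a graph $\Gamma$ with $M$ vertices and an integer $t$, one can construct in time $2^{O(t)}M^{O(1)}$ the truth table of a Boolean function $F$ on $O(t+\log M)$ variables, and an integer $\Delta$, such that $L^\oplus(F)\le\Delta$ if and only if $\Gamma$ has a $t$-clique. The same holds for $D^\oplus$.*

**Proof:** We may assume that $\Gamma$ has an edge. By Lemma 5 it suffices to construct labeled functions on $O(k)$ variables.

Both functions are locks. The role of $x$ in Section 3.2 is played by a pair $(x_0,x)\in\mathbb F_2\times V$, and

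$$\beta(x_0,x)=x_0+q(x).$$

The inner functions ignore $x_0$. If $\beta$ is constant on a flat $C$, then $C$ projects injectively to $V$, and $q$ is affine on the image. So the direction $W(C)$ of the image is isotropic.

If $\Gamma$ has a $t$-clique, take $X$ from Lemma 6 and write $x=(u,y)$. Query the $k$ bits of $y+Xu$. Then query $\beta$, which has become affine. This gives a parity-tree partition $\mathcal P_X$ in which every part $C$ has $\beta$ constant and $W(C)=W_X$.

*Size.* Let $\ell=2k$. For $a\in V$ define

$$G_1(x,a)=\begin{cases}(a,\{x,x+a\})&\text{if } a\in A,\\ (a,\{x\})&\text{otherwise.}\end{cases}$$

Let $f$ be the lock of $G_1$ with $\varphi=2^{\ell+1}$, and put $\tau=2^\ell-(2^k-1)/2$. We compare the term $\varphi\mu(C)+L^\oplus(G_1|C)$ of Lemma 3 with $\tau|C|$.

1. Suppose the projection to $V$ is not injective on $C$. Then $C$ is closed under flipping $x_0$, so $\mu(C)=|C|/2$. The term is at least $2^\ell|C|>\tau|C|$.

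2. Suppose the projection is injective and $\beta$ is not constant on $C$. A nonconstant polynomial of degree at most two takes each value on at least a quarter of the points, so $\varphi\mu(C)\ge2^{\ell-1}|C|$. Also, $G_1|C$ has at least $2^{\ell-1}|C|$ labels. The term again exceeds $\tau|C|$.

3. Suppose $\beta$ is constant on $C$. Then $\mu(C)=0$, and $G_1|C$ has exactly $|C|\,(2^\ell-|A\cap W(C)|/2)$ labels. One leaf per label suffices: read $a$, and then read $x$ modulo $a$ if $a\in A\cap W(C)$, and all of $x$ otherwise. By Lemma 6 the term is at least $\tau|C|$, with equality exactly when $W(C)$ is good.

If there is no clique, every term exceeds $\tau|C|$. If there is one, every part of $\mathcal P_X$ gives equality. Hence $L^\oplus(f)\le(\varphi+2^\ell+\tau)2^{2k+1}$ exactly when $\Gamma$ has a $t$-clique.

*Depth.* Let $a=(\nu,z,\zeta)$, where $\nu\in\mathbb F_2^k$, $z$ is a sequence of $k$ triples, and $\zeta$ is a bit. Thus $\ell=4k+1$. For $\nu\ne0$ fix a surjection $\alpha_\nu:\{1,2,3\}^k\to A_\nu$, and put $\alpha_0=\alpha_{e_1}$. Define

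$$G_2(x,a)=\begin{cases}\big(\nu,\delta(z),\zeta,\{x,\,x+\alpha_\nu(\delta(z))\}\big)&\text{if }\delta(z)\text{ is valid},\\ (\nu,\delta(z),x)&\text{otherwise.}\end{cases}$$

Suppose $\beta$ is constant on $C$. We claim that $G_2|C$ has a parity tree with all leaves of dimension at least 1 exactly when $W(C)$ is good.

If $W(C)$ is good, read $\nu$ and choose $o\in\{1,2,3\}^k$ with $\alpha_\nu(o)\in W(C)$. Run $T_{o_g}$ on triple $g$, for each $g$.

- If $\delta(z)$ is not valid, read $x$. The bit $\zeta$ remains free.
- If $\delta(z)$ is valid and differs from $o$, read $x$ and $\zeta$. Some bit of $z$ remains free.
- If $\delta(z)=o$, read $\zeta$, and read $x$ modulo the nonzero vector $\alpha_\nu(o)$.

Every leaf has dimension at least 1.

If $W(C)$ misses $A_\nu$, then each label with this $\nu$ and valid digits determines both $\zeta$ and the point of $C$. Take any parity tree for $G_2|C$, and restrict it to a slice on which this $\nu$, the bit $\zeta$ and the point of $C$ are fixed. The restriction computes $\delta$. By Lemma 2, some leaf meets the slice in a single point with valid digits. Its label confines that leaf to the slice, so it has dimension 0. This proves the claim.

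By Lemmas 4 and 6, the depth lock of $G_2$ has a parity tree with all leaves of dimension at least $\ell+1$ exactly when $\Gamma$ has a $t$-clique. ■

**Corollary 8** *The following hold for the minimization of either the size or the depth of parity decision trees.*

1. *An algorithm with running time $N^{o(\log N)}$ decides in time $M^{o(\log M)}$ whether an $M$-vertex graph has a clique of size $\lceil\log M\rceil$.*
2. *A polynomial-time algorithm implies FPT = W[1].*
3. *Under SH, no algorithm runs in time $N^{(\log N)^{1-\varepsilon}}$ for any $0<\varepsilon<1$, and the problem is neither in P nor NP-hard.*

**Proof:** The first two statements are immediate from Theorem 7.

For the third we use the usual grouping reduction. Divide the $m$ clauses of a 3-CNF formula into $t=\lceil\sqrt m\rceil$ groups of at most $t$ clauses. Create a vertex for each satisfying assignment to the variables of each group, and join consistent assignments from different groups. The graph has at most $t8^t$ vertices, and has a $t$-clique exactly when the formula is satisfiable. Theorem 7 gives an instance on $O(\sqrt m)$ variables, which the supposed algorithm solves in time $2^{O(m^{1-\varepsilon/2})}$. Finally, by Theorem 1, NP-hardness would put 3-SAT in quasi-polynomial time. ■

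**Corollary 9** *Unless FPT = W[1], parity decision trees of depth $\log n$ over $n$ variables are not properly learnable in polynomial time with membership and equivalence queries. This holds even for targets with $O(\log n)$ relevant variables.*

**Proof:** The depth instance $(F,\Delta)$ has $5r+1$ variables, where $r+1\le\Delta\le2r+1$. Add irrelevant variables to reach $n=2^\Delta$, and run the learner for its allotted time. Answer membership queries from the table. To compare a hypothesis with $F$, solve one linear system for each leaf and each row of the table. This takes polynomial time and finds a counterexample if one exists. The learner produces a correct tree of depth at most $\log n$ exactly when $D^\oplus(F)\le\Delta$. ■

## 5 Minimizing Decision Trees

For ordinary trees we want the exact exponent. So a subcube must encode almost $\log 3$ bits per variable, and only $o(n)$ auxiliary variables are available.

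### 5.1 Formulas over Subcubes

Let $\psi$ be a formula on $m$ variables, of depth at most $m^{1/5}$, with binary AND and OR gates and negations at the inputs. Put $d=\lceil\log m\rceil$ and $b=3d$. Let $\Sigma$ be the set of subcubes of $\{0,1\}^b$ with $d$ ones, $d$ zeros and $d$ free coordinates. Its size is the largest trinomial coefficient, so $|\Sigma|\ge3^b/(b+1)^2$.

Divide the variables of $\psi$ into $J=\lceil m/\lfloor\log|\Sigma|\rfloor\rceil$ groups of size at most $\lfloor\log|\Sigma|\rfloor$. For each group, fix a surjection from $\Sigma$ onto its assignments. Our main variables are $x=(x^1,\dots,x^J)$, in blocks of $b$ bits. Their number is

$$n_0=bJ=(1+o(1))\,m/\log3 .$$

A subcube of the $x$-space is a product $C=C_1\times\dots\times C_J$. Each $C\in\Sigma^J$ encodes an assignment to $\psi$.

A *test* is a pair $(j,K)$, where $K$ is a subcube of block $j$ with $\dim K\ge1$. We evaluate monotone formulas over tests in two ways.

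- A formula is *exact at $C$* if it is true when each test is read as "$C_j=K$".
- For $x\in C$, a formula *fails at $(C,x)$* if it is false when each test is read as "$x^j\in K\subseteq C_j$".

Replace each literal of $\psi$ by the OR of the tests $(j,K)$, with $K\in\Sigma$, that make it true. Let $\Phi$ be the conjunction of the result with $\bigwedge_j\bigvee_{K\in\Sigma}(j,K)$. With binary gates, $\Phi$ has depth $O(m^{1/5})$.

**Lemma 10** *If $\psi$ is satisfiable, then $\Phi$ is exact at some $C\in\Sigma^J$. Otherwise, for every subcube $C$, the formula $\Phi$ fails at $(C,x)$ for at least $2^{-b}|C|$ points $x\in C$.*

**Proof:** The first statement holds by construction. For the second, note that all points of members of $\Sigma$ have Hamming weight between $d$ and $2d$. Suppose some $C_j$ contains a point outside this range. At least a $2^{-b}$ fraction of $C$ has this point as its block $j$, and there the conjunct $\bigvee_K(j,K)$ fails.

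Otherwise every $C_j$ has dimension at most $d$, and so contains at most one member of $\Sigma$. Choose $C'\in\Sigma^J$ using these members where they exist. Every test of $\Phi$ that does not fail at $(C,x)$ is exact at $C'$. Since $\psi$ is unsatisfiable, $\Phi$ is not exact at $C'$. By monotonicity, $\Phi$ fails at $(C,x)$ for every $x\in C$. ■

We now turn any monotone formula $\Psi$ over tests into a function $G_\Psi$. A tree for it will choose at the OR gates, while the answers to its queries choose at the AND gates. Loff and Milovanov [9] also simulate such a game by a decision tree, with different gadgets.

By repeating subformulas, arrange $\Psi$ in $h$ *rounds*, each a ternary OR followed by a binary AND. Its tests are then indexed by sequences $(i_1,c_1,\dots,i_h,c_h)$, with $i_g\in\{1,2,3\}$ and $c_g\in\{0,1\}$. Put

$$w=3h+2b+1,\qquad \ell=6hw+b,\qquad\theta=2hw+b,\qquad E=2^{\ell-\theta-2h}.$$

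The auxiliary input $a\in\{0,1\}^\ell$ consists of a $b$-bit string $\zeta$ and of $w$-bit strings $z_{g,i}$ and $u_{g,i}$, for $g\le h$ and $i\le3$. The digit $i_g$ of round $g$ is $\delta$ applied to the parities of $z_{g,1},z_{g,2},z_{g,3}$.

If some digit is $\bot$, the label $G_\Psi(x,a)$ records the digits and $x$. Otherwise put

$$c_g=\bigoplus_{g'\le g}\ (\text{bit } g \text{ of } u_{g',i_{g'}}),$$

and let $(j,K)$ be the test indexed by $(i_1,c_1,\dots,i_h,c_h)$. The label then records:

- the digits and the strings $u_{g,i_g}$;
- the first $\dim K$ bits of $\zeta$;
- the point $x$, with block $j$ erased if $x^j\in K$.

**Lemma 11** *If $\Psi$ is exact at $C$, then $G_\Psi|C$ has a decision tree whose leaves all have dimension at least $\theta$, and whose size is at most $|C|\,E\,(1+2^{-h-b-1})$.*

**Proof:** The tree maintains a subformula that is exact at $C$. In round $g$ it chooses an exact child $o$ of the OR gate. It runs $T_o$ on the three parities, reading a whole string for each parity. If the digit is $o$, it reads $u_{g,o}$. This reveals $c_g$, and both children of the AND gate are exact.

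Suppose all $h$ digits are as chosen, which happens on a $4^{-h}$ fraction of the inputs. The final test then has $C_j=K$. The tree reads the other blocks of $x$ and the first $\dim K$ bits of $\zeta$. The leaf has dimension $2hw+(b-\dim K)+\dim K=\theta$.

At the first digit that is not as chosen, the tree reads $x$, $\zeta$ and the $z$-strings of all later rounds. If some digit is $\bot$, it stops, having read at most $h-1$ of the $3h$ strings $u_{g,i}$. Otherwise it reads the remaining strings $u_{g,i_g}$, leaving $2h$ of the $u$-strings and one $z$-string unread. In both cases the leaf has dimension at least $2hw+w\ge\theta$.

The size of a tree is the sum, over its inputs, of $2^{-\dim P}$, where $P$ is the leaf reached. Here this sum is at most

$$|C|\,2^\ell\big(4^{-h}2^{-\theta}+2^{-2hw-w}\big)=|C|\,E\,(1+2^{-h-b-1}).\qquad ■$$

For lower bounds we give two rules for answering queries along a path. Round $g$ becomes *committed* at the first query that reads a bit of some $u_{g,i}$ or completes the reading of some $z_{g,i}$. Let $o_g$ be this index $i$.

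*The digit rule.* Suppose $z_{g,i}$ is the first $z$-string of round $g$ to be read completely. Answer the last queried bit of each of the other two strings so that the digit is $i$. This is possible because coordinate $i$ is free in $R_i$.

*The target rule.* Consider bit $g$ of each of the strings $u_{1,o_1},\dots,u_{g,o_g}$. When the last of these $g$ bits is queried, answer so that their sum is a target value $c_g^*$. Rounds $1,\dots,g$ are committed by then, so $c^*_g$ may depend on $o_1,\dots,o_g$.

**Lemma 12** *Let $P$ be a leaf of a decision tree for $G_\Psi$, or for its restriction to a subcube of the $x$-space.*

*(a) If the path to $P$ obeys the digit rule, then $\dim P\le\theta$.*

*(b) Suppose that the path obeys both rules, and that the $x$-part of $P$ lies in $C$ and contains $x$. If the test indexed by $(o_1,c_1^*,\dots,o_h,c_h^*)$ fails at $(C,x)$, then $\dim P\le\theta-1$.*

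**Proof:** The digits are constant on $P$, so the path completes a $z$-string in every round. By the digit rule, the first such string in round $g$ is $z_{g,i_g}$, and all digits are valid. The other two strings are also read completely, since flipping one of their bits would change the digit.

Let $(j,K)$ be the test selected on $P$. The label fixes the strings $u_{g,i_g}$, the first $\dim K$ bits of $\zeta$, and all blocks other than $j$. In block $j$, the leaf is either a point or a subcube of $K$. Hence

$$\dim P\le2hw+(b-\dim K)+\dim K=\theta .$$

For (b), suppose first that $o_g\neq i_g$ for some $g$. Then round $g$ was committed by reading a bit of $u_{g,o_g}$. That bit was counted as free above, so $\dim P\le\theta-1$.

Otherwise $c_g=c_g^*$ for every $g$, and $(j,K)$ is the failing test. Either $x^j\notin K$ or $K\not\subseteq C_j$. In both cases, block $j$ of the leaf has dimension less than $\dim K$. ■

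**Lemma 13** *If $\Psi$ fails at $(C,x)$ for a fraction $\rho$ of the points $x\in C$, then $L(G_\Psi|C)\ge|C|\,E\,(1+\rho2^{-h})$.*

**Proof:** Fix a tree and a point $x\in C$, and choose $a$ uniformly. After reaching a leaf, read the remaining bits in a fixed order. The digit rule prescribes exactly $2h$ answers in this run, and each is a fresh uniform bit. So the rule is obeyed with probability $4^{-h}$.

If $\Psi$ fails at $(C,x)$, choose the targets so as to follow failing subformulas. This is possible because every child of a failing OR fails, and some child of a failing AND fails. The target rule prescribes $h$ further answers, so both rules are obeyed with probability $8^{-h}$.

By Lemma 12, the sum of $2^{-\dim P}$ over all inputs is at least $|C|\,2^{\ell-\theta}(4^{-h}+\rho\,8^{-h})$. ■

Lemma 5 multiplies the number of variables by five, so we need a more economical way to remove labels.

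**Lemma 14** *Let $f=(c,\sigma)$, where $c$ has $\kappa$ bits and $\sigma$ has one. Suppose every subcube of dimension at least $\omega$ contains two points with the same $c$ and different $\sigma$. Add $\omega$-bit strings $y_{i,0},y_{i,1}$ for $i\le\kappa$, and put*

$$F(p,y)=\sigma(p)\oplus\bigoplus_{i\le\kappa}\mathrm{parity}\big(y_{i,c_i(p)}\big).$$

*Then $L(F)=2^{\kappa\omega}L(f)$ and $D(F)=D(f)+\kappa\omega$.*

**Proof:** For the upper bounds, compute $f$ and read the $\kappa$ selected strings.

Let $P\times Y$ be a leaf of a tree for $F$. Points of $P$ with the same $c$ have the same $\sigma$, so $\dim P<\omega$. The path reads every string $y_{i,c_i(p)}$ with $p\in P$. It therefore reads at least $\kappa\omega$ bits of $y$, and at least $(\kappa+1)\omega$ bits if $f$ is not constant on $P$.

Fix $y$ at random. Complete each surviving leaf on which $f$ is not constant by reading all of $p$, which takes fewer than $\omega$ more queries. The new tree computes $f$. Its expected size is at most $2^{-\kappa\omega}$ times the original size, and its depth is smaller by at least $\kappa\omega$. ■

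### 5.2 The Negative Results

**Theorem 15** *Given a formula $\psi$ on $m$ variables of depth at most $m^{1/5}$, one can construct in time $2^{n+o(n)}$ the truth table of a Boolean function $F$ on $n=(1+o(1))m/\log3$ variables, and an integer $\Delta$, such that $L(F)\le\Delta$ if and only if $\psi$ is satisfiable. The same holds for $D$.*

**Proof:** We construct a labeled function for each measure, and then remove the labels.

*Size.* Let $G=G_\Phi$ and $\eta=E(1+2^{-h-b})$, which is an integer. Lemmas 10, 11 and 13 give the following.

- If $\psi$ is unsatisfiable, then $L(G|C)\ge\eta|C|$ for every subcube $C$.
- If $\psi$ is satisfiable, then $L(G|C^*)<\eta|C^*|$ for some $C^*\in\Sigma^J$.

For a single point $x$, the way in which the labels partition the auxiliary inputs does not depend on $x$. So $\Lambda=L(G|\{x\})$ is independent of $x$, and Theorem 1 computes it in time $2^{O(\ell)}$. Every test fails on a single point, so Lemma 13 gives $\eta<\Lambda\le2^\ell$.

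Let $f$ be the lock of $G$, with $\beta$ the parity of $x$ and $\varphi=2(\Lambda-\eta)$. In the sum of Lemma 3, a single point contributes $\Lambda$. Any larger subcube has $\mu(C)=|C|/2$, and contributes

$$\Lambda|C|+\big(L(G|C)-\eta|C|\big).$$

If $\psi$ is unsatisfiable, every partition has sum at least $\Lambda2^{n_0}$. If $\psi$ is satisfiable, the tree partition consisting of $C^*$ and single points has a smaller sum. Hence

$$L(f)<(\varphi+2^\ell+\Lambda)2^{n_0}\iff\psi\text{ is satisfiable}.$$

*Depth.* Here the tree must succeed on every branch. It cannot choose the answers that lead to $C^*$, so we arrange that every unwanted answer also lets it succeed.

Call a subcube of a block a *fault* if its fixed coordinates consist of either

- fewer than $d$ ones and exactly one zero, or
- exactly $d+1$ ones and fewer than $d$ zeros.

Let $\Psi$ be the OR of $\Phi$ and of all tests $(j,K)$ with $K$ a fault. There are polynomially many disjuncts. Arrange $\Psi$ so that the digits of its first $h_0=O(\log m)$ rounds select a disjunct, with the two children of each AND gate in these rounds identical. Let $f=G_\Psi$. We claim that $f$ has a tree with all leaves of dimension at least $\theta$ exactly when $\psi$ is satisfiable.

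Suppose $\Phi$ is exact at $C^*\in\Sigma^J$. Treat the blocks in turn. In each, query the $d$ variables that $C^*$ sets to one, and then the $d$ variables that it sets to zero. Stop at the first answer that disagrees with $C^*$. At that moment the current block is a fault. If no answer disagrees, we reach $C^*$. In every case $\Psi$ is exact at the current subcube, and Lemma 11 completes the tree.

Now suppose $\psi$ is unsatisfiable, and take any tree for $f$. Follow a path that obeys both rules, with $c_g^*=0$ for $g\le h_0$. Until rounds $1,\dots,h_0$ are all committed, answer the first $d$ queries in each block of $x$ with 1, and later ones with 0. These rounds must be committed before a leaf is reached.

Let $C$ be the subcube given by the answers about $x$ at that moment. Each $C_j$ has either at most $d$ ones and no zeros, or exactly $d$ ones. So no $C_j$ is a fault.

The disjunct selected by $o_1,\dots,o_{h_0}$ fails at $(C,x)$ for some $x\in C$. For $\Phi$, this is Lemma 10. For a fault test $(j,K)$ we have $K\ne C_j$, so either $K\not\subseteq C_j$ or we can choose $x^j\in C_j\setminus K$. Answer all further queries about the main variables according to this $x$. Choose the targets for $g>h_0$ to follow failing subformulas; none of these targets was needed earlier. By Lemma 12(b), the path ends in a leaf of dimension less than $\theta$. This proves the claim.

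*Removing the labels.* In both constructions, each label records $x$, possibly with one block erased, together with $O(\ell)$ further bits. Let $j$ be the block of the selected test when the label selects one, and let $j=1$ otherwise. The further bits determine $j$.

Shorten the label by replacing the blocks other than $j$ with their total Hamming weight modulo 4. Two adjacent inputs have the same shortened label exactly when they have the same original label. A function is constant on a subcube exactly when it is constant on every edge of that subcube. So shortening changes neither $L$ nor $D$.

Let $\sigma$ be the high bit of this weight modulo 4, and let $c$ be the rest of the shortened label. Then $c$ has $\kappa=O(\ell)$ bits. Let $\omega=O(\ell)$ be $b+2$ plus the number of variables outside $x$.

In a subcube of dimension at least $\omega$, fix the variables outside $x$. This determines $j$, and leaves at least two free variables outside block $j$. Fix all the others, and set these two first to $00$ and then to $11$. The two points have the same parity of $x$, the same $c$, and different $\sigma$. So Lemma 14 applies.

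Finally, $h$ and $w$ are $O(m^{1/5})$, so $\ell=O(m^{2/5})$. The Boolean function has $n=n_0+O(m^{4/5})$ variables. The threshold and each entry of the truth table can be computed in time $2^{o(n)}$. ■

**Corollary 16** *Suppose that, for some $\varepsilon>0$, there is a deterministic algorithm for either of the following tasks.*

1. *Compute $L$, or compute $D$, from a truth table in time $O(N^{\log3-\varepsilon})$.*
2. *Learn every function of at most $r$ relevant variables out of $n$ with membership queries, and output a decision tree of minimum size (or of minimum depth), in time $(3-\varepsilon)^r\,\mathrm{poly}(n)$.*

*Then, for some $\varepsilon'>0$, satisfiability of formulas on $m$ variables of depth $m^{1/5}$ is decidable in time $O((2-\varepsilon')^m)$. Moreover, NEXP does not have polynomial-size formulas.*

**Proof:** An algorithm for the second task gives one for the first, with a possibly different $\varepsilon$: take $r=n$ and answer queries from the table. Theorem 15 produces a table of length $N=2^{(1+o(1))m/\log3}$ in time $N^{1+o(1)}$, which gives the satisfiability algorithm. Polynomial-size formulas can be balanced to depth $O(\log m)$, so the theorem of Williams applies. ■

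Two questions remain open. Our reductions concern exact minimization, and do not rule out faster approximation algorithms. For parity decision trees they match the order of the exponent $n^2/4$ in Theorem 1, but not its constant.
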